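# Persistence without Stability in the Adoption of Conservation Tillage under a Threshold Lemon Market: Evolutionary Dynamics with Many Adoption Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the three-strategy conservation tillage game of Wang, Guo and Lu, coexistence is stable when the lemon market benefit $P$ exceeds the lemon market loss $Q$, and unstable when $P<Q$. We ask what this comparison decides when adoption is measured on a finer scale. We allow any finite set of adoption levels and arbitrary base payoffs. The lemon effect acts between two farmers whose levels differ by more than a fixed tolerance of at least half the scale. The main findings are as follows.

1. For $P>Q$, time averages of interior solutions approach the Nash equilibria. For generic base payoffs the Nash equilibrium is unique, the levels it uses persist uniformly, and all other levels vanish exponentially.
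2. For $P<Q$, from almost every initial state no two interacting levels both persist.
3. On equally spaced scales with a smooth base payoff of positive slope, the internal equilibrium, when it exists, is unstable for $P>Q$ once the scale is fine enough. The shares of low, middle and high adopters then have the three-strategy values as time averages, but almost never converge. For $2n+1\ge5$ levels with equal payoff steps in each half of the scale, stability is lost exactly when the equilibrium share of the middle level passes $1/(n+1)$.

## 1. Introduction

Conservation tillage is a bundle of practices, and a farmer may take up any part of it. Wang, Guo and Lu [1] model its diffusion by a game among non-adopters, partial adopters and complete adopters. The strategic ingredient is a lemon market effect. When a non-adopter meets a complete adopter, the former gains $P$ and the latter loses $Q$, while partial adopters are unaffected. The internal equilibrium, if present, is stable for $P>Q$, a center for $P=Q$, and unstable for $P<Q$. The three strategies are obtained by grouping six levels of adoption, and this grouping makes the dynamics planar. It is therefore unclear how much of the conclusion belongs to the market and how much to the grouping. The closing discussion of [1] names the small strategy set as a limitation and suggests a continuum of levels.

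Earlier mathematical work falls into two groups. The first covers special games. Three-strategy replicator equations were classified by Zeeman [2] and Bomze [3], zero-sum games were treated by Akin and Losert [4], and an internal evolutionarily stable state is globally stable [5]. The games below have arbitrarily many strategies, and in general they are not zero-sum and have no evolutionarily stable state.

The second group concerns permanence, the uniform survival of all strategies. General sufficient criteria are due to Hofbauer [6], Jansen [7] and Schreiber [8]. They require control of all boundary equilibria, whose number can grow exponentially with the dimension. The hypercycle is the classical family that is permanent in every dimension although its equilibrium loses stability [5].

The closest work we know is that of Korytowski and Smith [9, 10], on the nested phage–bacteria networks of Jover, Cortez and Weitz [11]. Their infection matrix has the same triangular pattern as our lemon effect. For the Lotka–Volterra model of [10], they prove permanence and convergence of time averages whenever a positive equilibrium exists, and global stability when the competition coefficients are equal. Their crowding term is linear and acts on the hosts only. In the adoption game it is replaced by the mean payoff, which is quadratic and acts on every level. As we shall see, a positive equilibrium then guarantees neither permanence nor stability.

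We address three questions.

1. Does the sign of $P-Q$ still decide coexistence when there are many levels?
2. Which levels survive when they cannot all coexist?
3. Does a coexisting population settle down?

For a threshold lemon effect under which half adoption stays neutral, and for generic base payoffs, the first answer is yes: a game with an internal equilibrium is permanent exactly when $P>Q$. For $P>Q$ the survivors are the levels used by the unique Nash equilibrium. The third answer is no on sufficiently fine, equally spaced scales with a smooth base payoff of positive slope.

Two new tools give these results. The first is an inequality that compares an arbitrary equilibrium point with a Nash equilibrium (Lemma 1). It controls every face of the simplex at once, and it needs no ordering of the payoffs and no internal equilibrium. The second is a formula for the characteristic polynomial at the internal equilibrium, which gives the exact number of unstable eigenvalues (Lemma 4).

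Sect. 2 sets up the model. Sect. 3 contains the theorems and three examples, and Sect. 4 discusses them. The lemmas on equilibrium points and on eigenvalues are proved in Appendices A and B.

## 2. Model and method

### 2.1. Game of adoption with many levels

Let $I\subset[0,1]$ be a finite set of at least two adoption levels. Level $s$ has a base payoff $m_s\in\mathbb R$, its discounted return net of learning costs. Fix $P,Q>0$ and a tolerance $d\ge 1/2$. Write $s\prec s'$ when $s'-s>d$, and say that such levels *interact*. The lemon market payoff of $s$ against $s'$ is

$$
A_{ss'}=\begin{cases}P,& s\prec s',\\ -Q,& s'\prec s,\\ 0,&\text{otherwise.}\end{cases}
$$

The bound $d\ge1/2$ says that half adoption would interact with no level, as in [1]. We do not require $1/2\in I$. These assumptions hold throughout, except in Example 3.3.

**Table 1.** Parameters of the model.

| Parameter | Definition | Value in [1] |
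|---|---|---|
| $I$ | Adoption levels | $\{0,\frac12,1\}$ |
| $m_s$ | Base payoffs | $R,\ \ N=\frac{R_2}{1+r}-C_2,\ \ M=\frac{R_1}{(1+r)^2}-C_1$ |
| $d$ | Largest gap without a lemon effect | $\frac12$ |
| $P,\ Q$ | Lemon market benefit and loss | $P,\ Q$ |

The externalities in [1] depend only on the neighbor's level. They add the same amount to every strategy's payoff and cancel from the dynamics, so we omit them.

Call $s$ *low* if $s\le1/2$ and *high* otherwise. If $s\prec s'$, then $s$ is low and $s'$ is high. Put $\psi_s=1/P$ for low $s$ and $\psi_s=1/Q$ for high $s$, and let $\kappa=1/Q-1/P$. Each interacting pair contributes two opposite terms to the following sum, so

$$
\sum_{s}\psi_s\,\xi_s\,(A\xi)_s=0\qquad\text{for all }\xi\in\mathbb R^I. \tag{1}
$$

### 2.2. Replicator equations

The state $p$ is a probability vector on $I$. The expected payoffs are $f_s(p)=m_s+(Ap)_s$, with mean $\phi(p)=\sum_s p_sf_s(p)$. The dynamics is

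$$
\dot p_s=p_s\lambda_s(p),\qquad \lambda_s=f_s-\phi . \tag{2}
$$

We use the following terms.

- A solution is *interior* if all its coordinates are positive. Its time average is $\bar p(T)=T^{-1}\int_0^Tp(t)\,dt$.
- System (2) is *permanent* if there is $\delta>0$ such that $\liminf_{t\to\infty}p_s(t)\ge\delta$ for all $s$ and all interior solutions.
- A state $q$ is an *equilibrium point* if $q_s\lambda_s(q)=0$ for all $s$.
- A state $p^*$ is a *Nash equilibrium* if $\lambda_s(p^*)\le0$ for all $s$. One always exists, and it is an equilibrium point [5].
- A Nash equilibrium with support $S$ is *regular* if $\lambda_s(p^*)<0$ for $s\notin S$ and the base payoffs $m_s$, $s\in S$, are pairwise distinct.

The main example is the **$n$-ladder**, with $I=\{k/(2n):0\le k\le 2n\}$ and $d=1/2$. The $1$-ladder is the game of [1]. For $1\le j\le n$, write

$$
z_j=p_{\frac{j-1}{2n}},\qquad y=p_{\frac12},\qquad x_j=p_{\frac{n+j}{2n}},\qquad
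\alpha_j=m_{\frac{j}{2n}}-m_{\frac{j-1}{2n}},\qquad \beta_j=m_{\frac{n+j}{2n}}-m_{\frac{n+j-1}{2n}} .
$$

The levels of $z_i$ and $x_j$ interact exactly when $i\le j$. Put $(R,N,M)=(m_0,m_{1/2},m_1)$. The middle level always earns $N$. Equating the other payoffs to $N$ shows that an internal equilibrium exists if and only if

$$
\alpha_j,\beta_j>0\ \text{ for all }j,\qquad Q(N-R)+P(M-N)<PQ . \tag{3}
$$

It is then regular, with $x_j^*=\alpha_j/P$ and $z_j^*=\beta_j/Q$. The group shares $x=\sum x_j$, $y$ and $z=\sum z_j$ take the values

$$
x^*=\frac{N-R}{P},\qquad z^*=\frac{M-N}{Q},\qquad y^*=1-x^*-z^* , \tag{4}
$$

which are those of [1] for every $n$.

Define the partial sums

$$
a_j=\sum_{i\le j}(z_i-z_i^*),\qquad b_j=\sum_{i\ge j}(x_i-x_i^*),\qquad a_0=b_{n+1}=0. \tag{5}
$$

The levels of $z_j$ and $x_j$ then earn $N+Pb_j$ and $N-Qa_j$, respectively.

## 3. Results

### 3.1. Long-run behavior of System (2)

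The first two lemmas are proved in Appendix A.

**Lemma 1.** *Let $P>Q$, let $p^*$ be a Nash equilibrium, and let $q$ be any equilibrium point. Then*

$$
W(q):=\sum_s\psi_s\,p_s^*\,\lambda_s(q)\ \ge\ 0 .
$$

*If $W(q)=0$, then $\phi(q)=\phi(p^*)$, and $\lambda_s(p^*)=0$ for every $s$ in the support of $q$.*

**Lemma 2.** *Let $P>Q$, and let $p^*$ be a regular Nash equilibrium with support $S$. If $q$ is a random equilibrium point with $\mathbb E\lambda_s(q)\le0$ for all $s\in S$, then $q=p^*$ almost surely.*

Random equilibrium points enter through a standard averaging property of replicator equations (compare [5, 8]).

**Lemma 3.** *For every invariant probability measure $\nu$ of (2), there is a random equilibrium point $q$ with $\mathbb Eq=\int p\,d\nu$ and $\mathbb E\lambda_s(q)=\int\lambda_s\,d\nu$ for all $s$. If $\nu$ is carried by a union of faces, then $q$ lies in that union almost surely.*

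*Proof.* By ergodic decomposition it suffices to treat an ergodic $\nu$. Such a measure is carried by the states with one fixed support $S$. Let $q$ be its barycenter, which also has support $S$.

For $s\in S$, the ergodic theorem gives $\int\lambda_s\,d\nu=\lim t^{-1}\log p_s(t)$ almost everywhere. By Poincaré recurrence this limit is $0$. Since $f_s$ is affine, $f_s(q)=\int\phi\,d\nu$ for all $s\in S$. Hence $q$ is an equilibrium point and $\phi(q)=\int\phi\,d\nu$. It follows that $\lambda_s(q)=\int\lambda_s\,d\nu$ for every $s\in I$. ∎

**Theorem 1.** *Let $P>Q$.*

*(1) For any base payoffs and any interior solution, every accumulation point of $\bar p(T)$ as $T\to\infty$ is a Nash equilibrium.*

*(2) Suppose that $p^*$ is a regular Nash equilibrium with support $S$. Then it is the only Nash equilibrium, and there is $\delta>0$ such that every interior solution satisfies*

$$
\liminf_{t\to\infty}p_s(t)\ge\delta\quad(s\in S),\qquad
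\lim_{t\to\infty}\frac{\log p_s(t)}{t}=\lambda_s(p^*)<0\quad(s\notin S),
$$

*and $\bar p(T)=p^*+O(1/T)$.*

*(3) A regular Nash equilibrium exists for all $m$ outside a finite union of hyperplanes in $\mathbb R^I$.*

*Proof.* (1) Let $\bar p(T_k)\to\bar q$ with $T_k\to\infty$. Along a subsequence, the occupation measures of the solution on $[0,T_k]$ converge to an invariant measure $\nu$ with barycenter $\bar q$. For every $s$,

$$
\int\lambda_s\,d\nu=\lim_k \frac1{T_k}\log\frac{p_s(T_k)}{p_s(0)}\le0 .
$$

Take $q$ from Lemma 3 and fix a Nash equilibrium $p^*$. Then $\mathbb EW(q)\le0$, so $W(q)=0$ almost surely by Lemma 1. Hence, almost surely, $\phi(q)=\phi(p^*)$ and $q$ is supported in $B=\{s:\lambda_s(p^*)=0\}$. Consequently

$$
f_s(\bar q)-\phi(p^*)=\mathbb E\lambda_s(q)\le0\qquad(s\in I).
$$

The vector $\xi=\bar q-p^*$ is supported in $B$, and for $s\in B$ the left side equals $(A\xi)_s$. Identity (1) therefore gives

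$$
\sum_s\psi_s\bar q_s\,\mathbb E\lambda_s(q)=\sum_s\psi_sp_s^*\,\mathbb E\lambda_s(q)=0 .
$$

So every level used by $\bar q$ earns the maximal payoff $\phi(p^*)$ at $\bar q$. Thus $\bar q$ is a Nash equilibrium.

(2) Applying Lemma 2 to a constant $q$ proves uniqueness. Part (1) then gives $\bar p(T)\to p^*$.

For persistence we use the average Lyapunov function method [6–8]. Let $K=\{p:\prod_{s\in S}p_s=0\}$. As $\nu$ ranges over the invariant probability measures on $K$, the vectors $(\int\lambda_s\,d\nu)_{s\in S}$ form a compact convex set. Since $p^*\notin K$, Lemmas 2 and 3 show that this set misses the closed negative orthant. By separation there are weights $w_s\ge0$ such that $\Lambda=\sum_{s\in S}w_s\lambda_s$ has positive integral against every such $\nu$. By compactness we may take all $w_s>0$.

There is $T_0>0$ such that $\int_0^{T_0}\Lambda(p(t))\,dt>0$ for all solutions in $K$. Otherwise, occupation measures over longer and longer intervals would accumulate at an invariant measure on $K$ with $\int\Lambda\,d\nu\le0$.

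Let $V=\prod_{s\in S}p_s^{w_s}$, so that $\dot V=\Lambda V$. By continuity and compactness, there are $\varepsilon>0$ and $\rho>1$ with $V(p(T_0))\ge\rho V(p(0))$ whenever $V(p(0))\le\varepsilon$. Put $C=T_0\max|\Lambda|$. Along an interior solution, the sequence $V(p(kT_0))$ must exceed $\varepsilon$ at some $k$, and afterwards it never falls below $\varepsilon e^{-C}$. Hence $\liminf V(p(t))\ge\varepsilon e^{-2C}$. Since $p_s^{w_s}\ge V$, this gives $\delta$.

Let $\bar\phi(T)$ be the time average of $\phi$. Integrating (2) gives

$$
f_s(\bar p(T))-\bar\phi(T)=\frac1T\log\frac{p_s(T)}{p_s(0)} . \tag{6}
$$

For $s\in S$ the right side is $O(1/T)$, so $\bar\phi(T)\to\phi(p^*)$. For $s\notin S$, equation (6) now gives the stated exponential rate. In particular $\bar p_s(T)=O(1/T)$ for these $s$.

Thus $(\bar p(T),\bar\phi(T))$ solves, up to errors $O(1/T)$, the following square linear system in $(p,v)$:

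$$
f_s(p)=v\ \ (s\in S),\qquad p_s=0\ \ (s\notin S),\qquad \textstyle\sum_s p_s=1 .
$$

This system is nonsingular. Otherwise it would have a line of solutions through $p^*$, and by regularity those near $p^*$ would be further Nash equilibria. Hence $\bar p(T)=p^*+O(1/T)$.

(3) Fix a nonempty $S\subset I$ and a level $s'\notin S$. Suppose that some state $p$ supported in $S$ gives a common payoff $v$ to all levels of $S\cup\{s'\}$. Then the $|S|+1$ numbers $m_s=v-(Ap)_s$ are affine functions of $|S|$ free parameters, which confines $m$ to a hyperplane. Outside these finitely many hyperplanes and the hyperplanes $m_s=m_{s'}$, every Nash equilibrium is regular. ∎

For the opposite inequality we use Liouville's formula, a familiar tool for replicator equations [5].

**Theorem 2.** *Let $P<Q$. For any base payoffs and Lebesgue-almost every initial state,*

$$
\int_0^T\sum_{s\prec s'}p_s(t)\,p_{s'}(t)\,dt=O(\log T)\qquad(T\to\infty).
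$$

*In particular, for these initial states, $\liminf_{t\to\infty}p_s(t)p_{s'}(t)=0$ for every interacting pair.*

*Proof.* Fix a level $s_0$ and use the coordinates $\log(p_s/p_{s_0})$, $s\ne s_0$. The vector field has the bounded components $f_s-f_{s_0}$. The derivative of $p_{s'}$ with respect to the coordinate indexed by $s$ is $p_{s'}(\delta_{ss'}-p_s)$. The divergence is therefore

$$
\sum_{s,s'}(A_{ss'}-A_{s_0s'})\,p_{s'}(\delta_{ss'}-p_s)=-p\cdot Ap=(Q-P)\sum_{s\prec s'}p_sp_{s'} .
$$

Let $L_T$ be the integral in the theorem, viewed as a function of the initial point. Since speeds are bounded, a fixed ball $B$ is carried in time $T\ge1$ into a ball of radius $O(T)$. Liouville's formula gives

$$
\int_Be^{(Q-P)L_T}\le C\,T^{|I|-1}.
$$

So the subset of $B$ on which $(Q-P)L_T>|I|\log T$ has measure at most $C/T$. Apply the Borel–Cantelli lemma along $T=2^k$, and use that $L_T$ increases with $T$. Countably many balls cover the state space. ∎

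**Corollary 1.** *Suppose that the game has a regular internal equilibrium, as every $n$-ladder satisfying (3) does. Then System (2) is permanent if and only if $P>Q$.*

*Proof.* Theorem 1 covers $P>Q$. Some pair of levels interacts, since otherwise all base payoffs would be equal at an internal equilibrium. Theorem 2 therefore excludes permanence for $P<Q$.

For $P=Q$, the matrix $A$ is antisymmetric, and we have the classical conservation law [4]

$$
\frac{d}{dt}\sum_sp_s^*\log p_s=-(p-p^*)\cdot A(p-p^*)=0 .
$$

Hence $\min_s p_s(t)\le\prod_sp_s(0)^{p_s^*}$ for all $t$. The right side can be arbitrarily small. ∎

### 3.2. Stability analysis of the internal equilibrium point

Consider an $n$-ladder satisfying (3). Let $J$ be the Jacobian of (2) at $p^*$, acting on the $2n$-dimensional tangent space of the simplex. Define

$$
G_j(\omega)=\begin{pmatrix}1&-\omega\alpha_j\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \omega\beta_j&1\end{pmatrix},\qquad
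G=G_n\cdots G_1=\begin{pmatrix}g_{11}&g_{12}\\ g_{21}&g_{22}\end{pmatrix},
$$

and

$$
\chi(\omega)=y^*\omega\,g_{11}(\omega)-\frac{g_{12}(\omega)}{P}+\frac{g_{21}(\omega)}{Q}. \tag{7}
$$

The next lemma is proved in Appendix B.

**Lemma 4.** *The polynomials $g_{11}$ and $\chi$ each have exactly $n$ positive roots, denoted $\zeta_k$ and $\omega_k$ respectively. These satisfy*

$$
0<\zeta_1<\omega_1<\zeta_2<\dots<\zeta_n<\omega_n,
$$

*and $g_{11}(\omega_k)$ has sign $(-1)^k$. If $P>Q$, then, counting multiplicities, $J$ has exactly*

- *$2\,\#\{k:0<g_{11}(\omega_k)<1\}$ eigenvalues with positive real part, and*
- *$2\,\#\{k:g_{11}(\omega_k)=1\}$ eigenvalues on the imaginary axis.*

Only even $k$ can cause instability when $P>Q$. The three-strategy game has only $k=1$, which explains its stability.

**Theorem 3.** *Let $P>Q$, and consider $n$-ladders satisfying (3).*

*(1) Suppose that $\alpha_1=\dots=\alpha_n$ and $\beta_1=\dots=\beta_n$. If $y^*<1/(n+1)$, then $p^*$ is locally asymptotically stable. If $y^*>1/(n+1)$, then $p^*$ is hyperbolic and has exactly $2\lfloor n/2\rfloor$ eigenvalues with positive real part.*

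*(2) Suppose that $m_s=m(s)$ for a fixed function $m\in C^2[0,1]$ with $m'>0$. There is $\gamma>0$ such that, for all large $n$, $J$ has at least $\gamma n$ eigenvalues with positive real part.*

*(3) If $J$ has an eigenvalue with positive real part, then for almost every initial state the vector of group shares $(x(t),y(t),z(t))$ has no limit. Its time average nevertheless converges to (4), and all $2n+1$ levels persist.*

*Proof.* (1) Write $\alpha,\beta$ for the common steps. By the Cayley–Hamilton theorem, $G=G_1^n=\sigma G_1+\tilde\sigma\,\mathrm{Id}$ for some polynomials $\sigma,\tilde\sigma$ in $\omega$. Hence

$$
g_{12}=-\omega\alpha\sigma,\qquad g_{21}=\omega\beta\sigma,\qquad g_{22}=g_{11}+\omega^2\alpha\beta\sigma .
$$

We have $\alpha/P+\beta/Q=(1-y^*)/n$. So the equation $\chi(\omega_k)=0$ reads $\sigma=-\tau g_{11}$, where $\tau=ny^*/(1-y^*)$. Substituting this into $\det G=1$ gives

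$$
g_{11}(\omega_k)^2\,\bigl[1+\omega_k^2\alpha\beta\,\tau(\tau-1)\bigr]=1 .
$$

Thus $|g_{11}(\omega_k)|>1$ for all $k$ if $\tau<1$, and $|g_{11}(\omega_k)|<1$ for all $k$ if $\tau>1$. The sign of $\tau-1$ is that of $(n+1)y^*-1$, so Lemma 4 gives both statements.

(2) All constants in this part are independent of $n$, as is $y^*$. The numbers $n\alpha_j$ and $n\beta_j$ lie in an interval $[c_1,c_2]\subset(0,\infty)$, and they change by $O(1/n)$ when $j$ increases by one.

We first bound $G$ for $0\le\omega\le n/c_2$. Direct substitution shows that $G_j$ preserves the quadratic form

$$
H_j(U,V)=n\bigl(\beta_jU^2+\alpha_jV^2+\omega\alpha_j\beta_j\,UV\bigr).
$$

Since $\omega^2\alpha_j\beta_j\le1$, this form lies between $\frac12c_1(U^2+V^2)$ and $\frac32c_2(U^2+V^2)$. The coefficients of $H_{j+1}-H_j$ are $O(1/n)$, so $H_{j+1}\le(1+C/n)H_j$. Multiplying these estimates bounds the entries of $G$ by a constant. By (7), there is then a constant $c_3$ such that

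$$
|g_{11}(\omega_k)|<1\qquad\text{whenever }c_3<\omega_k\le n/c_2 . \tag{8}
$$

Next we count the roots in this range. For $\omega>0$, each of the two shears in $G_j$ turns a nonzero vector counterclockwise. The angle lies in $[0,\pi)$ and is at most the shear parameter, $\omega\beta_j$ or $\omega\alpha_j$. The two angles cannot both vanish.

Let $\Theta(\omega)$ be the total angle through which the $2n$ shears turn the vector $(1,0)$. It is continuous in $\omega$, and $g_{11}(\omega)=0$ whenever $\Theta(\omega)\in\frac\pi2+\pi\mathbb Z$. We have $\Theta(c_3)\le c_3(M-R)$. At $\omega=n/c_2$, all shear parameters lie in $[c_1/c_2,1]$. By compactness, each $G_j$ then turns every nonzero vector by at least some $\theta_0>0$, so $\Theta(n/c_2)\ge n\theta_0$.

The interval $(c_3,n/c_2)$ therefore contains at least $n\theta_0/\pi-O(1)$ of the $\zeta_k$. By interlacing, it contains at least $n\theta_0/\pi-O(1)$ consecutive $\omega_k$. By (8) and Lemma 4, each even $k$ among them contributes two eigenvalues with positive real part.

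(3) Persistence and convergence of the averages follow from Theorem 1.

Every solution converging to $p^*$ eventually lies in a local center-stable manifold of $p^*$ [12, Theorem III.7]. This is a $C^1$ manifold of positive codimension. Its backward images at integer times have measure zero, so almost no solution converges to $p^*$.

It remains to show that convergence of the group shares along an interior solution forces $p(t)\to p^*$. The induction below is of the kind used in [10, Theorem 3.1]. The limit of the shares must equal the limit (4) of their averages. The $\omega$-limit set $\Omega$ is compact, invariant and contained in the interior of the simplex. On $\Omega$ we have $x=x^*$ and $y=y^*$, hence $b_1=0$ and $\phi=N$. Solutions in $\Omega$ therefore satisfy

$$
\dot z_j=Pz_jb_j,\qquad \dot x_j=-Qx_ja_j .
$$

Suppose that $a_{j-1}\equiv b_j\equiv0$ along such a solution, as is true for $j=1$. Then $z_j$ is constant, so $a_j$ is constant. This constant is $0$ because $\log x_j$ is bounded. Hence $x_j$ is constant, and so is $b_{j+1}$. That constant is also $0$, because $\log z_{j+1}$ is bounded if $j<n$, and by definition if $j=n$. By induction all $a_j$ and $b_j$ vanish, so $\Omega=\{p^*\}$. ∎

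### 3.3. Numerical examples

The values below are computed exactly. No simulation is involved.

**Example 3.1.** Take the parameters of Fig. 2(a) in [1], which shows stable coexistence. They are $P=10$, $Q=8$ and $r=0.05$, with $R=10$, $N=295/21$ and $M=2530/147$. Then

$$
(x^*,y^*,z^*)=\left(\tfrac{17}{42},\ \tfrac{235}{1176},\ \tfrac{155}{392}\right),\qquad 5y^*<1<6y^* .
$$

Interpolate the base payoffs linearly on each half of the scale. The equilibrium is then stable with $3$, $5$, $7$ or $9$ levels, and unstable on every ladder with $11$ or more levels.

One may instead interpolate the return, the waiting time and the learning cost separately. This gives $m(s)=(10+20s)(1.05)^{-2s}-10s$, which has $m'>0$ on $[0,1]$, so Theorem 3(2) applies. Under both interpolations, every ladder is permanent and has the same average group shares.

**Example 3.2.** Take six levels $0,\frac15,\dots,1$, corresponding to the use of zero to five practices. Let $d=\frac12$, $P=10$, $Q=8$ and $m=(10,11,12,13,14,15)$. At

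$$
p^*=\left(\tfrac18,\ \tfrac18,\ \tfrac{11}{20},\ \tfrac1{10},\ \tfrac1{10},\ 0\right)
$$

the payoffs are $(12,12,12,12,12,8.6)$, so $p^*$ is a regular Nash equilibrium. By Theorem 1, complete adoption vanishes at exponential rate $3.4$ from every interior state, although it has the highest base payoff. The other five levels persist. They interact as a $2$-ladder with equal steps and $y^*=11/20>1/3$, so $p^*$ is unstable.

**Example 3.3.** The threshold form of the lemon effect cannot be replaced by an arbitrary nondecreasing function of the gap. Take the levels $0,\frac14,\frac12,\frac34,1$, with $P=160$, $Q=40$ and $m=(0,36,40,41,45)$. Let the effect have full strength at gap $1$, a quarter of that strength at gap $\frac34$, and no strength at smaller gaps.

The state $(0.1,0.1,0.1,0.6,0.1)$ gives every level the payoff $40$, so it is a regular internal equilibrium. At $q=(0,0.4,0,0.475,0.125)$ the payoffs are $(39,41,40,41,41)$. On the support of $q$ the game is a $1$-ladder with benefit $40$ and loss $10$, so $q$ is a hyperbolic sink within its face by Lemma 4. Its two transverse eigenvalues are $-2$ and $-1$. Thus $q$ attracts an open set of interior states, and permanence fails although $P>Q$.

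## 4. Conclusion and Discussion

In the three-strategy game with an internal equilibrium, $P>Q$ has two consequences: all strategies survive, and their frequencies settle. Refining the scale separates them. The sign of $P-Q$ decides survival on every ladder that has an internal equilibrium. Stability depends on the resolution, and it can already fail with five levels.

This affects how the model should be compared with observations. On ladders with $P>Q$ that satisfy (3), the formulas of [1] remain exact as long-run averages of the group shares. However, lasting fluctuations in adoption are not evidence that $P\le Q$. Moreover, when $P>Q$ and the Nash equilibrium is regular, the surviving levels and their average shares are the same for all interior initial states. A campaign that only moves the population from one interior state to another therefore changes neither.

The results concern finitely many levels, a common base payoff for all farmers, and a threshold effect with $d\ge1/2$. Example 3.3 shows that some restriction on the shape of the effect is needed. We have not treated tolerances $d<1/2$, for which a level can both gain and lose in the lemon market and identity (1) is no longer available. Nor have we treated a continuum of levels, or determined whether the fluctuations of Theorem 3 are periodic.

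## Appendix A. Boundary and internal equilibrium points

### Proof of Lemma 1

Put

$$
\xi=q-p^*,\qquad c=\phi(q)-\phi(p^*),\qquad \eta=\sum_{s\ \mathrm{high}}\xi_s=-\sum_{s\ \mathrm{low}}\xi_s,
$$

and

$$
D_s=\lambda_s(q)-\lambda_s(p^*)=(A\xi)_s-c .
$$

On the support of $q$ we have $D_s=-\lambda_s(p^*)\ge0$. Hence $\Gamma:=\sum_s\psi_sq_sD_s\ge0$.

We evaluate $\sum_s\psi_s\xi_sD_s$ in two ways. By (1) it equals $-\kappa c\eta$. Since $q_s\lambda_s(q)=p_s^*\lambda_s(p^*)=0$, it also equals $\Gamma-W(q)$. Therefore

$$
W(q)=\Gamma+\kappa c\eta,\qquad\text{with }\kappa>0. \tag{A.1}
$$

If $c=0$, both assertions follow from $W=\Gamma$. It remains to prove that $W>0$ when $c\ne0$.

Assign the number $s+d$ to each low level $s$, and the number $s$ to each high level $s$. List the levels as $e_1,e_2,\dots$ in increasing order of these numbers, placing the high level first in a tie. A low level then interacts exactly with the high levels listed after it.

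**Case 1: $c>0$.** Let $e$ be the last listed level in the support of $q$. Then $\xi\le0$ on all later levels. If $e$ were low, we would have $(A\xi)_e\le0$ and so $D_e<0$, which is impossible. Thus $e$ is high. The sum of $\xi$ over the earlier low levels is at least $-\eta$, so $0\le D_e\le Q\eta-c$. Hence $\eta>0$, and $W>0$ by (A.1).

**Case 2: $c<0$ and $\eta<0$.** Here (A.1) gives $W>0$ directly.

**Case 3: $c<0$ and $\eta=0$.** Let $e$ be the first listed level in the support of $q$. Then $\xi\le0$ on all earlier levels. If $e$ is high, this gives $(A\xi)_e\ge0$. If $e$ is low, it gives $(A\xi)_e\ge P\eta=0$. In both cases $D_e>0$, so $W=\Gamma>0$.

**Case 4: $c<0$ and $\eta>0$.** Let $u_k$ and $v_k$ be the sums of $\xi$ over the low and the high levels, respectively, among $e_1,\dots,e_k$. Set $u_0=v_0=0$, and let $k_0$ be the first index with $v_{k_0}\ge\eta$. For $k\le k_0$, define the running maxima

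$$
\hat u_k=\max_{0\le j\le k}u_j,\qquad \hat v_k=\min\Bigl\{\eta,\ \max_{0\le j\le k}v_j\Bigr\}.
$$

Let $\theta\in\mathbb R^I$ be the vector that has $\hat u_k,\hat v_k$ as its low and high partial sums for $k\le k_0$, and that vanishes after $e_{k_0}$. Then

$$
0\le\theta_s\le\max(\xi_s,0)\le q_s,\qquad \sum_{s\ \mathrm{high}}\theta_s=\eta .
$$

Let $k\le k_0$. If $e_k$ is low, then $k<k_0$ and

$$
(A\xi)_{e_k}=P(\eta-v_k)\ge P(\eta-\hat v_k)=(A\theta)_{e_k}.
$$

If $e_k$ is high, then

$$
(A\xi)_{e_k}=-Qu_k\ge-Q\hat u_k=(A\theta)_{e_k}.
$$

Using $D\ge0$ on the support of $q$, and then identity (1) for $\theta$, we obtain

$$
\Gamma\ \ge\ \sum_s\psi_s\theta_sD_s\ \ge\ \sum_s\psi_s\theta_s(A\theta)_s+|c|\sum_s\psi_s\theta_s\ \ge\ \frac{|c|\eta}{Q}.
$$

By (A.1), $W\ge|c|\eta/Q-\kappa|c|\eta=|c|\eta/P>0$. ∎

### Proof of Lemma 2

The hypothesis gives $\mathbb EW(q)\le0$. By Lemma 1, $W(q)=0$ almost surely, and hence $\mathbb E\lambda_s(q)=0$ for every $s\in S$. By the equality case and regularity, almost surely $q$ is supported in $S$ and $\phi(q)=\phi(p^*)$. With $\xi=q-p^*$, we then have $\lambda_s(q)=(A\xi)_s$ for $s\in S$.

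We first describe $S$. Two levels of $S$ with the same interaction partners in $S$ would have equal base payoffs, which regularity forbids. So at most one level of $S$ has no partner in $S$. Let $l_1<\dots<l_k$ be the low levels of $S$ that do have partners. Their partner sets form a strictly decreasing chain $N_1\supsetneq\dots\supsetneq N_k\supsetneq N_{k+1}:=\emptyset$. Every element of $N_j\setminus N_{j+1}$ has the partners $l_1,\dots,l_j$, so this set consists of a single level $h_j$. Thus $l_i\prec h_j$ exactly when $i\le j$.

As in (5), put $a_j=\sum_{i\le j}\xi_{l_i}$ and $b_j=\sum_{i\ge j}\xi_{h_i}$, with $a_0=b_{k+1}=0$. Then $\lambda_{l_j}(q)=Pb_j$ and $\lambda_{h_j}(q)=-Qa_j$. Therefore

$$
q_{l_j}b_j=0,\qquad q_{h_j}a_j=0,\qquad \mathbb Ea_j=\mathbb Eb_j=0 . \tag{A.2}
$$

Assume that $a_{j-1}=0$ almost surely, as is true for $j=1$. We show that $b_j=a_j=0$ almost surely.

Let $i\ge j$ be the first index with $q_{l_i}>0$, or $i=k+1$ if there is none. In either case $b_i=0$. For $j\le j'<i$ we have $a_{j'}=-(p^*_{l_j}+\dots+p^*_{l_{j'}})<0$, so $q_{h_{j'}}=0$ by (A.2). It follows that

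$$
b_j=b_i-\sum_{j\le j'<i}p^*_{h_{j'}}\le0 .
$$

Since $\mathbb Eb_j=0$, we get $b_j=0$ almost surely.

Because $b_j=0$, there is a first index $i\ge j$ with $q_{h_i}>0$, and for it $a_i=0$. For $j<j'\le i$ we have $b_{j'}=p^*_{h_j}+\dots+p^*_{h_{j'-1}}>0$, so $q_{l_{j'}}=0$. It follows that

$$
a_j=a_i+\sum_{j<j'\le i}p^*_{l_{j'}}\ge0 .
$$

Since $\mathbb Ea_j=0$, we get $a_j=0$ almost surely.

By induction, $\xi$ vanishes on all the $l_j$ and $h_j$. At most one level of $S$ remains, and $\sum_s\xi_s=0$. Hence $q=p^*$ almost surely. ∎

## Appendix B. Conditions for the stability of the internal equilibrium point

We prove Lemma 4. Step 2 uses the classical oscillation argument for products of shears [13], and Step 3 is a root count of Hermite–Biehler type.

Note that $\det G=1$. The polynomial $g_{11}$ is even of degree $2n$, with $g_{11}(0)=1$. The polynomials $g_{12}$ and $g_{21}$ are odd of degree $2n-1$. So $\chi$ is odd of degree $2n+1$, and $\chi'(0)=y^*+x^*+z^*=1$.

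**Step 1. The characteristic polynomial.** We claim that

$$
\omega\det(\mathrm{Id}-\mathrm i\omega J)=\chi(\omega)+\mathrm i\kappa\,\bigl(1-g_{11}(\omega)\bigr). \tag{B.1}
$$

The Jacobian is $(J\xi)_s=p_s^*\bigl((A\xi)_s-p^*\cdot A\xi\bigr)$. The same formula defines a map of $\mathbb C^I$ with range in the complexified tangent space. The determinant in (B.1) may therefore be computed on $\mathbb C^I$.

Consider the following square linear system in $(\xi,c)\in\mathbb C^I\times\mathbb C$:

$$
\xi_s-\mathrm i\omega p_s^*\bigl((A\xi)_s-c\bigr)=0\quad(s\in I),\qquad \sum_s\xi_s=0 . \tag{B.2}
$$

Subtracting the sum of the first equations from the last turns it into $\mathrm i\omega(p^*\cdot A\xi-c)=0$. Eliminating $c$ shows that the determinant of (B.2) is a nonzero constant times the left side of (B.1).

Now let $a_j,b_j$ be the partial sums (5), formed with $\xi$ in place of $p-p^*$. Set

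$$
U_j=Pb_j-c,\qquad V_j=-\mathrm i(Qa_j+c),
$$

so that $V_0=-\mathrm ic$ and $U_{n+1}=-c$. Up to nonzero constant factors, the equations (B.2) become

$$
V_j=V_{j-1}+\omega\beta_jU_j,\qquad U_{j+1}=U_j-\omega\alpha_jV_j\qquad(1\le j\le n),
$$

$$
\xi_{1/2}=-\mathrm i\omega y^*c,\qquad a_n+b_1+\xi_{1/2}=0 .
$$

The first line says that $G_j$ maps $(U_j,V_{j-1})$ to $(U_{j+1},V_j)$. Eliminate $V_1,U_2,V_2,\dots,U_n,V_n$ and $\xi_{1/2}$ in this order. What remains is

$$
\begin{pmatrix} g_{11}&1-\mathrm ig_{12}\\[2pt] \dfrac1P+\dfrac{\mathrm ig_{21}}Q&\ \dfrac{g_{22}}Q-\kappa-\mathrm i\omega y^*\end{pmatrix}\begin{pmatrix}U_1\\ c\end{pmatrix}=0 .
$$

Since $\det G=1$, this matrix has determinant $\kappa(1-g_{11})-\mathrm i\chi$. The change of variables does not depend on $\omega$, and every pivot in the elimination is $1$. So the two sides of (B.1) agree up to a constant factor. Both equal $\omega+O(\omega^2)$, which proves (B.1).

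For $n=1$, formula (B.1) gives $\operatorname{tr}J=(Q-P)x^*z^*$ and $\det J=PQx^*y^*z^*$, in agreement with [1].

**Step 2. Interlacing.** Let $\operatorname{Im}\omega>0$. The shear $V\mapsto V+\omega\beta_jU$ increases $\operatorname{Im}(V\bar U)$ by $\beta_j|U|^2\operatorname{Im}\omega$. The shear $U\mapsto U-\omega\alpha_jV$ increases it by $\alpha_j|V|^2\operatorname{Im}\omega$. Hence $G$ strictly increases $\operatorname{Im}(V\bar U)$ on nonzero vectors.

Now $G$ maps $(1,0)$ to $(g_{11},g_{21})$, and it maps $(-g_{12},g_{11})$ to $(0,1)$. So in the upper half-plane $g_{11}$ has no zero, and both $g_{21}/g_{11}$ and $-g_{12}/g_{11}$ have positive imaginary part.

A real rational function with this property has only simple real poles, with negative residues, and has positive derivative elsewhere on the real line. Because $\det G=1$, neither $g_{12}$ nor $g_{21}$ shares a root with $g_{11}$. So $g_{11}$ has $2n$ simple real roots $\pm\zeta_k$.

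By (7), the function $\chi/g_{11}$ increases from $-\infty$ to $+\infty$, with positive derivative, on each of the $2n+1$ intervals complementary to these roots. It follows that $\chi$ has exactly the simple roots $0$ and $\pm\omega_k$, interlaced as stated. Also $g_{11}(\omega_k)$ has sign $(-1)^k$, and $\chi'$ has the sign of $g_{11}$ at every root of $\chi$.

**Step 3. Counting eigenvalues.** Let $P>Q$, so that $\kappa>0$. For $0\le\epsilon\le\kappa$, put $\chi_\epsilon=\chi+\mathrm i\epsilon(1-g_{11})$. By (B.1), the eigenvalues of $J$ are the numbers $1/(\mathrm i\omega)$, where $\omega$ runs over the $2n$ nonzero roots of $\chi_\kappa$. Such an eigenvalue has positive real part exactly when $\operatorname{Im}\omega<0$. It is purely imaginary exactly when $\omega$ is real.

For $\epsilon>0$, the real roots of $\chi_\epsilon$ are the roots of $\chi$ at which $g_{11}=1$. They do not depend on $\epsilon$. They are simple, because $\operatorname{Re}\chi_\epsilon'=\chi'\ne0$ there. The leading coefficient of $\chi_\epsilon$ is also independent of $\epsilon$. Hence the number of roots in each open half-plane is constant for $0<\epsilon\le\kappa$.

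At $\epsilon=0$, each root of $\chi$ moves with velocity

$$
\frac{d\omega}{d\epsilon}=-\mathrm i\,\frac{1-g_{11}(\omega)}{\chi'(\omega)} .
$$

By Step 2, the roots $\pm\omega_k$ enter the lower half-plane when $0<g_{11}(\omega_k)<1$. They stay fixed when $g_{11}(\omega_k)=1$, and they enter the upper half-plane otherwise. This gives both counts. ∎
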